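# When Cheaper Courts Make Worse Law

Claude

*Autonomous unpublished manuscript*

## Abstract

When a common law system learns only from the cases that individuals choose to litigate, can a subsidy for going to court leave the law less accurate? We study linear decision rules with $n$ features, in the regime where each trial is a small piece of evidence, and determine the worst-case effect of every fixed schedule of partial subsidies. A subsidy that pays a fixed fraction of court costs can multiply the long-run squared error by an explicit factor, and by no more. The factor is one for $n=2$, exceeds one for $n\ge3$, and grows as roughly $0.159\,n$ when half of the cost is paid. For every other schedule, including a flat payment when costs vary, the factor is unbounded already for $n=2$.

## 1 Introduction

This paper asks whether lowering the cost of going to court can make the law less accurate, and by how much. The setting is the model of Hartline, Linna, Shan, and Tang (2022). Courts learn an unknown decision rule from the cases they hear, and an individual goes to court when the uncertainty about her own case is large relative to her cost. Litigation eventually stops, and the remaining error is borne by everyone who settles afterward.

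When all cases have the same error bound, as Hartline et al. assume in their theorem on the failure of learning, a lower cost simply buys a smaller error. When cases have features, the cost also determines which cases are heard. Suppose that a subsidy brings in minor disputes about one issue. Their resolution may allow later disputes, which raise that issue together with a second one, to settle. The second issue would have been clarified as a by-product of those later trials, and now it never is. If most routine cases turn on the second issue, the subsidy has made the law worse.

We measure this effect for linear rules with $n$ features and i.i.d. cases. The policies we consider are standing schedules, such as a reduced filing fee or partial reimbursement of legal expenses, that leave some of the cost with the individual. If a single trial can resolve an issue almost exactly, a short example shows that the harm is unbounded. Our main results concern the opposite regime, in which the law moves through many small steps.

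In this regime there is an exact answer. Suppose the state pays a fraction $\theta$ of every individual's cost, and let $\lambda=(1-\theta)^{-2}$. The worst-case factor by which the long-run squared error increases is the unique $B=B(n,\lambda)\ge1$ satisfying

$$
\lambda(B-1)-\ln B=(n-2)\Big(\ln\lambda-1+\frac1\lambda\Big). \tag{1}
$$

With two features such a subsidy does no harm. With three or more, every positive rate can do harm. Paying half of the cost gives $B\approx1.21$, $2.50$, and $17.3$ for $n=3$, $10$, and $100$. For fixed $n$ and small $\theta$,

$$
B=1+2\big(\sqrt{n-1}-1\big)\theta+O(\theta^2).
$$

The upper bound holds for each case separately. Moreover, a proportional subsidy does not reduce the total information about the rule, so the harm comes from how that information is distributed among issues. Proportional subsidies are the only schedules with any finite guarantee: if two cost levels are reimbursed at different rates, the worst-case factor is infinite.

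The upper bound compares the subsidized and unsubsidized systems, run at different speeds, through a potential function of their two precision matrices. The lower bound constructs a population on which almost none of this potential is wasted.

**Related Works.** Priest and Klein (1984) showed that litigated cases are a selected sample of disputes, and Hadfield (1992) argued that selection biases what courts learn. Baker and Mezzetti (2012) study a court that learns at a cost, and Dutz et al. (2025) study a litigator who chooses cases to steer a learning court. Hartline et al. (2022) obtain vanishing regret with random subsidies that are sometimes large enough to bring any case to court. Our results concern subsidies that stop short of this.

Related effects are known in other models. Liang and Mu (2018) show that short-lived agents choosing among Gaussian sources can be trapped on inefficient ones. Song (2015) shows that a positive observation cost can improve social learning, and Acemoglu et al. (2018) study an informational Braess paradox in routing. We know of no earlier determination of the worst-case effect of court costs on learned accuracy.

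The individuals' rule is a form of uncertainty-based selective sampling (Cesa-Bianchi et al., 2009; Chen et al., 2021). The closest mathematical work is that of Makarychev, Manoj, and Ovsiankin (2022) on streaming ellipsoidal approximation. Their update is the saturation map of Section 4. They analyze it with a trace-minus-log-determinant potential, measured against a fixed ellipsoid, and obtain bounds that grow with the logarithm of the range of scales in the input. Our potential builds on theirs. We let both ellipsoids move and join that potential to its mirror image, which gives a bound that is exact and independent of scale.

**Organization.** Section 2 sets up the model. Section 3 proves the upper bound for proportional subsidies, and Section 4 shows that it is tight. Section 5 treats all other schedules. Section 6 shows that the guarantee fails if trials are decisive or if cases are not i.i.d.

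## 2 Model

This section specializes the model of Hartline et al. (2022) to linear rules and defines the quantity we compute.

**Court Information.** A case is a feature vector $x\in\mathbb R^n$, where $n\ge2$. The true decision rule is $f(x)=\beta^\top x$ with $\beta\sim\mathcal N(0,I)$. Any nondegenerate Gaussian prior reduces to this one by centering and a linear change of features. A trial of $x$ reveals $y=f(x)+\eta$, with independent noise $\eta\sim\mathcal N(0,\sigma^2)$.

**Decision Learning Algorithm.** Given a dataset $D$ of tried cases, the award $\mathcal L(D)(x)$ is the posterior mean of $f(x)$. The posterior precision matrix and the mean squared error are

$$
A=I+\sigma^{-2}\sum_{(x_i,y_i)\in D}x_ix_i^\top,
\qquad
err(\mathcal L,D,x)^2=v(A,x):=x^\top A^{-1}x .
$$

This is the Bayesian counterpart of the least-squares example of Hartline et al., with awards not restricted to an interval. We use it because comparing two policies requires the exact error rather than an upper bound. We write $\preceq$ for the positive semidefinite order.

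**Costs and Subsidies.** The pairs $(x_t,c_t)$ of cases and costs are drawn i.i.d. from a *population* $P$, independently of $\beta$ and the noise. The features are bounded and not identically zero. The costs lie in $[c_{\min},c_{\max}]$ with $c_{\min}>0$, and may be correlated with the features.

**Definition 2.1.** A *subsidy schedule* is a measurable function $s:[c_{\min},c_{\max}]\to[0,\infty)$ with $\inf_c(c-s(c))>0$. Its *factor* at $c$ is $\lambda(c)=\big(c/(c-s(c))\big)^2$. The schedule is *proportional* if its factor is constant.

Following Hartline et al., individual $t$ goes to court exactly when $c_t-s(c_t)\le2\,err(\mathcal L,D_{t-1},x_t)$. In terms of the current precision matrix, the condition is

$$
\lambda(c_t)\,v(A,x_t)\ge c_t^2/4. \tag{2}
$$

It does not involve the outcomes $y_i$, so selection does not alter the posterior formulas above.

**Regret.** The loss in round $t$ is $(\mathcal L(D_t)(x_t)-f(x_t))^2$, plus $c_t$ if there is a trial. The *long-run regret* $R_\sigma(s,P)$ is the limit of the expected average loss. The offline benchmark that Hartline et al. subtract vanishes in this limit.

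**Lemma 2.2.** *Fix a schedule $s$ and a bound $b$ on the feature norms. With or without the subsidy, the number of trials is bounded uniformly over all sequences of cases. There is a constant $K=K(n,b,s)$ such that, for $\sigma\ge b$, there are at most $K\sigma^2$ trials and $I\preceq A\preceq KI$ throughout. If $A_\infty$ is the final precision matrix and $x$ is a fresh case from $P$, then $R_\sigma(s,P)=\mathbb E\,v(A_\infty,x)$.*

*Proof.* Let $\kappa=\min\{b^2,\inf_c(c-s(c))^2/4\}$. Each trial multiplies $\det A$ by $1+v(A,x)/\sigma^2\ge1+\kappa/\sigma^2$. After $m$ trials, the AM–GM inequality gives

$$
\Big(1+\frac{\kappa}{\sigma^2}\Big)^m\le\det A\le\Big(1+\frac{mb^2}{n\sigma^2}\Big)^n ,
$$

so $m$ is bounded. For $\sigma\ge b$, use $\ln(1+a)\ge a/2$ on $[0,1]$ and $\ln(1+a)\le\sqrt a$ on $[0,\infty)$. These give $m\le4nb^2\sigma^2/\kappa^2$. Also $A\preceq(1+mb^2/\sigma^2)I$, which proves the existence of $K$.

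Let $A_t$ be the precision after round $t$. Conditional on the cases and costs, the expected loss in round $t$ is $v(A_{t-1},x_t)$, apart from a bounded correction in each of the boundedly many trial rounds. Since $x_t$ is independent of $A_{t-1}$, bounded convergence proves the last claim. ∎

**Definition 2.3.** The *backfire ratio* of a schedule $s$ is

$$
\rho_n(s)=\sup_P\ \limsup_{\sigma\to\infty}\ \frac{R_\sigma(s,P)}{R_\sigma(0,P)} .
$$

Multiplying features, costs, subsidies, and $\sigma$ by a common constant changes neither the set of trials nor the ratio of regrets. The limit therefore also describes a fixed noise level at which costs and prior uncertainty are small compared with the noise in one ruling.

We will use the functions

$$
g_0(r)=\ln r-1+\frac1r,\qquad g_1(r)=r-1-\ln r .
$$

Both are nonnegative, vanish at $1$, and increase strictly on $[1,\infty)$. Equation (1) says that $g_1(\lambda B)-g_1(\lambda)=(n-2)g_0(\lambda)$.

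## 3 Proportional Subsidies

This section shows that a proportional subsidy raises the error of any case by at most the factor $B(n,\lambda)$. We begin with a family of potential functions.

The *profile* of a pair $(M,N)$ of positive definite matrices is the list $r_1,\dots,r_n$ of eigenvalues of $N^{-1}M$. For invertible $Q$, the substitution $(M,N,x)\mapsto(QMQ^\top,QNQ^\top,Qx)$ preserves the profile and the values $v(M,x)$ and $v(N,x)$. We may therefore work in *diagonal coordinates*, where $N=I$ and $M=\operatorname{diag}(r_1,\dots,r_n)$. We write $\partial_MF[H]$ and $\partial_NF[H]$ for the derivatives of a function $F(M,N)$ in direction $H$.

**Lemma 3.1.** *Let $g$ be continuously differentiable on $(0,\infty)$ and satisfy*

$$
\frac{r-1}{r^2}\le g'(r)\le\frac{r-1}{r}. \tag{3}
$$

*Then $\Phi(M,N)=\sum_ig(r_i)$ is continuously differentiable, and for every $x$,*

$$
\partial_M\Phi[xx^\top]\le v(N,x)-v(M,x),
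\qquad
\partial_N\Phi[xx^\top]\le v(M,x)-v(N,x).
$$

*Proof.* On positive definite matrices, $X\mapsto\operatorname{tr}g(X)$ is continuously differentiable with gradient $g'(X)$. This is immediate for polynomials and follows in general by $C^1$ approximation on compact intervals. We have

$$
\Phi=\operatorname{tr}g(N^{-1/2}MN^{-1/2})=\operatorname{tr}g(M^{1/2}N^{-1}M^{1/2}).
$$

In diagonal coordinates the two derivatives are therefore $\sum_ig'(r_i)x_i^2$ and $-\sum_ir_ig'(r_i)x_i^2$. Since $v(N,x)-v(M,x)=\sum_i(1-1/r_i)x_i^2$, the two claims follow from the two inequalities in (3). ∎

The lower and upper bounds in (3) are exactly $g_0'$ and $g_1'$.

**Theorem 3.2.** *Let $s$ be proportional with factor $\lambda$, and fix $b$. Let $A$ and $A'$ be the final precision matrices without and with the subsidy. As $\sigma\to\infty$, uniformly over all populations with $\|x\|\le b$ and all $z\in\mathbb R^n$,*

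$$
\mathbb E\,v(A',z)\le\big(B(n,\lambda)+o(1)\big)\,\mathbb E\,v(A,z),
\qquad
\mathbb E\ln\det A'\ge\mathbb E\ln\det A-o(1).
$$

*In particular, $\rho_n(s)\le B(n,\lambda)$.*

**Remark 3.3.** The mutual information between $\beta$ and the court record is $\frac12\mathbb E\ln\det A$. The second inequality says that, in the limit, the subsidy does not reduce it.

*Proof.* Run the two systems independently in continuous time $u$. Cases arrive at Poisson rate $\sigma^2$ in the unsubsidized system and at rate $\lambda\sigma^2$ in the subsidized one. The rates do not affect the distributions of $A$ and $A'$.

Let $M_u$ be the unsubsidized precision, and let $N_u$ be the subsidized precision divided by $\lambda$. Thus $M_0=I$ and $N_0=I/\lambda$. By (2), both systems now follow the same rule: in state $X$, the pair $(x,c)$ goes to court when

$$
d(X):=\mathbf 1\{v(X,x)\ge c^2/4\}
$$

equals one. A trial adds $xx^\top/\sigma^2$ to $M$ in the first system, and $xx^\top/(\lambda\sigma^2)$ to $N$ in the second. By Lemma 2.2, both matrices stay in a fixed compact set of positive definite matrices.

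*Step 1: the drift.* We claim that for any continuously differentiable $F$,

$$
F(M_u,N_u)=F(M_0,N_0)+\int_0^u\mathbb E_{(x,c)\sim P}\Big[d(M)\,\partial_MF[xx^\top]+d(N)\,\partial_NF[xx^\top]\Big]\,du'+e_u. \tag{4}
$$

Here the integrand is evaluated at $(M_{u'},N_{u'})$, and $\mathbb E\sup_u|e_u|=o(1)$ uniformly in $P$.

Dynkin's formula gives (4) with a martingale in place of $e_u$, and with the two derivatives replaced by

$$
\sigma^2\big[F(M+xx^\top/\sigma^2,N)-F(M,N)\big]
\quad\text{and}\quad
\lambda\sigma^2\big[F(M,N+xx^\top/(\lambda\sigma^2))-F(M,N)\big].
$$

The martingale has at most $2K\sigma^2$ jumps, each of size $O(\sigma^{-2})$. Its total quadratic variation is $O(\sigma^{-2})$, so its expected maximal absolute value is $O(\sigma^{-1})$ by Doob's inequality.

By uniform continuity, the difference quotients differ from the derivatives by $o(1)$. This error is integrated against $\mathbb E_{(x,c)}[d(M)+d(N)]$. If $m$ and $m'$ are the total numbers of trials, then

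$$
\mathbb E\int_0^\infty\mathbb E_{(x,c)}[d(M_u)+d(N_u)]\,du=\frac{\mathbb E\,m}{\sigma^2}+\frac{\mathbb E\,m'}{\lambda\sigma^2}\le2K .
$$

This proves the claim.

*Step 2: the potential.* Fix $\gamma>0$ and a continuous function $\chi:(0,\infty)\to[0,1]$ that is zero on $(0,\lambda]$ and one on $[\lambda+\gamma,\infty)$. Define

$$
g(r)=g_0(r)+\int_1^r\chi(a)(1-1/a)^2\,da .
$$

Since $g_1'(r)-g_0'(r)=(1-1/r)^2$, the function $g$ satisfies (3). It is nonnegative, equals $g_0$ on $(0,\lambda]$, and obeys

$$
g(r)\ge g_0(\lambda)+g_1(r)-g_1(\lambda)-\gamma\qquad\text{for }r\ge\lambda. \tag{5}
$$

Apply (4) to the potentials defined by $g$ and by $g_0$, and to the entries of $M-N$. There is a $\delta=o(1)$ such that, with probability at least $1-\delta$, all the resulting errors are at most $\delta$ at all times. For $M-N$ we measure the error in operator norm. We work on this event until Step 5.

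For either potential $\Phi$, Lemma 3.1 bounds the expression inside the expectation in (4) by

$$
\big(d(M)-d(N)\big)\big(v(N,x)-v(M,x)\big).
$$

This is at most zero, because $d$ is nondecreasing in $v$. Hence

$$
\Phi(M_\infty,N_\infty)\le\Phi(M_u,N_u)+2\delta\qquad\text{for every }u. \tag{6}
$$

*Step 3: the initial phase.* Let $\tau$ be the first time at which $N\preceq M$ fails. Before $\tau$ we have $d(N)\ge d(M)$ for every $(x,c)$, so the drift of $M-N$ is negative semidefinite. For $u\le\tau$, it follows that $M_u-N_u\preceq(1-1/\lambda+\delta)I$. Since $I\preceq\lambda N_u$,

$$
M_u\preceq\lambda(1+\delta)N_u\qquad\text{for }u\le\tau. \tag{7}
$$

If $\tau=\infty$, this gives $A\preceq(1+\delta)A'$.

*Step 4: the remaining time.* Suppose that $\tau<\infty$. The inequality $N\preceq M$ held just before the jump at $\tau$, and $M\succeq I$. Thus $N_\tau\preceq(1+b^2/\sigma^2)M_\tau$.

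Together with (7), this places every entry of the profile at time $\tau$ in $[1-o(1),\lambda+o(1)]$. At least one entry is below $1$. The potential defined by $g$ therefore satisfies

$$
\Phi(M_\tau,N_\tau)\le(n-1)g_0(\lambda)+o(1).
$$

Let $r^*$ be the largest entry of the final profile. By (6) and the nonnegativity of $g$, we have $g(r^*)\le(n-1)g_0(\lambda)+o(1)$. By (5), either $r^*\le\lambda$ or

$$
g_1(r^*)-g_1(\lambda)\le(n-2)g_0(\lambda)+\gamma+o(1).
$$

Given $\varepsilon>0$, choose $\gamma$ small and then $\sigma$ large. We obtain $r^*\le\lambda(B+\varepsilon)$, which means $A\preceq(B+\varepsilon)A'$. By Step 3, the same conclusion holds when $\tau=\infty$.

For the determinant, apply (6) with $g_0$ and $u=0$, whatever the value of $\tau$. The final profile satisfies $\sum_ig_0(r_i)\le ng_0(\lambda)+2\delta$. The function $a\mapsto g_0(e^a)$ is convex, and it increases strictly for $a\ge0$. Jensen's inequality gives $\sum_i\ln r_i\le n\ln\lambda+o(1)$, which is $\ln\det A\le\ln\det A'+o(1)$.

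*Step 5: expectations.* Outside the event of Step 2 we still have $A\preceq KA'$. Hence

$$
\mathbb E\,v(A',z)\le(B+\varepsilon+\delta K^2)\,\mathbb E\,v(A,z),
$$

where we used $\|z\|^2/K\le v(A,z)\le\|z\|^2$. The exceptional event contributes at most $\delta n\ln K$ to $\mathbb E[\ln\det A-\ln\det A']$. Since $\varepsilon$ is arbitrary, both claims follow. ∎

## 4 Crowded-Out Court Appearances

This section shows that the factor in Theorem 3.2 cannot be improved. We first reduce the construction of a population to a sequence of matrix updates, and then describe updates that act on two entries of the profile.

For $\xi\ne0$, define the *saturation map*

$$
S_\xi(X)=X+\max\Big\{0,\,1-\frac1{v(X,\xi)}\Big\}\,\xi\xi^\top .
$$

The Sherman–Morrison formula gives, for $a\ge0$,

$$
\frac1{v(X+a\xi\xi^\top,\xi)}=\frac1{v(X,\xi)}+a. \tag{8}
$$

Thus $S_\xi$ adds the least multiple of $\xi\xi^\top$ that makes $v(\cdot,\xi)$ at most one. It describes one type of case being litigated until it is no longer worth litigating.

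A *docket* is a finite list $(x_1,c_1),\dots,(x_k,c_k)$ of nonzero cases with their costs. Its *outcome* under a schedule $s$ is

$$
A(s)=S_{\xi_k}\circ\dots\circ S_{\xi_1}(I),\qquad \xi_j=\frac{2x_j}{c_j-s(c_j)} .
$$

**Lemma 4.1.** *For every schedule $s$ and every docket, $\rho_n(s)$ is at least the largest eigenvalue of $A(s)^{-1}A(0)$.*

*Proof.* Choose $z\neq0$ so that $v(A(s),z)/v(A(0),z)$ equals this eigenvalue. Scale it so that $2\|z\|<\inf_c(c-s(c))$. The case $z$ then never goes to court.

For $p<1/2$, let $P_p$ give probability $p^j$ to type $j$ of the docket. Give the remaining probability to $z$, with any cost. We analyze the schedule $s$; the argument for the zero schedule is the same. Implicit constants do not depend on $p$ or $\sigma$.

Call type $j$ *open* while $v(A,\xi_j)\ge1$. A closed type stays closed, and by Lemma 2.2 all types close almost surely. Call a trial *out of turn* if a type with a smaller index is open.

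Given the past, the next trial is out of turn with probability at most $p/(1-p)$. There are at most $K\sigma^2$ trials. The total contribution $W$ of out-of-turn trials to the precision matrix therefore has $\mathbb E\operatorname{tr}W=O(p)$.

Let $A^j$ be the precision at the first moment when types $1,\dots,j$ are all closed, with $A^0=I$. If type $j$ is closed at $A^{j-1}$, then $A^j=A^{j-1}=S_{\xi_j}(A^{j-1})$. Otherwise,

$$
A^j=A^{j-1}+a\,\xi_j\xi_j^\top+W_j,\qquad a\ge0,\quad 0\preceq W_j\preceq W .
$$

In this case $v(A^j,\xi_j)=1+O(\sigma^{-2})$, because this value crossed $1$ in the last trial. By (8), $a=1-1/v(A^{j-1},\xi_j)+O(\operatorname{tr}W+\sigma^{-2})$. So in both cases

$$
\|A^j-S_{\xi_j}(A^{j-1})\|=O(\operatorname{tr}W+\sigma^{-2}).
$$

The saturation maps are Lipschitz on bounded subsets of $\{X\succeq I\}$. Hence $\mathbb E\|A^k-A(s)\|=O(p+\sigma^{-2})$, and Lemma 2.2 gives

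$$
R_\sigma(s,P_p)=v(A(s),z)+O(p+\sigma^{-2}).
$$

Divide by the corresponding expression for the zero schedule. Let $\sigma\to\infty$ and then $p\to0$. ∎

Fix a cost $c$ with factor $\lambda$. The *profile of a docket* is the profile of $M=A(0)$ and $N=A(s)/\lambda$. The empty docket has profile $(\lambda,\dots,\lambda)$. By Lemma 4.1, any entry $q$ in the profile of a docket proves that $\rho_n(s)\ge q/\lambda$.

Appending the pair $(c\xi/2,c)$ replaces $(M,N)$ by $(S_\xi(M),S_\xi(N))$. Since $QS_\xi(X)Q^\top=S_{Q\xi}(QXQ^\top)$, we may specify $\xi$ in diagonal coordinates.

**Lemma 4.2.** *Suppose the profile of a docket has entries $r_1<r_2$. Let $r_1\le\tilde r_1\le r_2\le\tilde r_2$ satisfy*

$$
(\tilde r_1-r_1)+(\tilde r_2-r_2)\le1-\frac{r_1r_2}{\tilde r_1\tilde r_2}. \tag{9}
$$

*Then appending at most one case of cost $c$ replaces $(r_1,r_2)$ by $(\tilde r_1,\tilde r_2)$ and leaves the other entries unchanged. The same statement holds for the list of reciprocals of the profile.*

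*Proof.* In diagonal coordinates, let $x=(x_1,x_2,0,\dots,0)$ with

$$
x_1^2=\frac{(\tilde r_1-r_1)(\tilde r_2-r_1)}{r_2-r_1},
\qquad
x_2^2=\frac{(\tilde r_2-r_2)(r_2-\tilde r_1)}{r_2-r_1},
$$

and set $\tilde M=M+xx^\top$. The leading $2\times2$ block of $\tilde M$ has characteristic polynomial

$$
(\zeta-r_1)(\zeta-r_2)-x_1^2(\zeta-r_2)-x_2^2(\zeta-r_1).
$$

This monic quadratic agrees with $(\zeta-\tilde r_1)(\zeta-\tilde r_2)$ at $r_1$ and $r_2$, so the two are equal. Thus $(\tilde M,N)$ has the desired profile.

By comparing traces, the left side of (9) is $\|x\|^2=v(N,x)$. By the matrix determinant lemma, the right side is $1-\det M/\det\tilde M=v(\tilde M,x)$.

If $x=0$, nothing needs to be appended. Otherwise take $\xi=x/\sqrt{v(\tilde M,x)}$. Then (9) gives $v(N,\xi)\le1$, so $S_\xi(N)=N$. Also $v(\tilde M,\xi)=1$, so (8) gives $S_\xi(M)=\tilde M$. Exchanging the roles of $M$ and $N$ proves the statement for reciprocals. ∎

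We call these updates *direct* and *reciprocal* moves. A direct move changes only the unsubsidized system: the case has been crowded out of the subsidized one. A reciprocal move changes only the subsidized system.

**Theorem 4.3.** *If $s$ is proportional with factor $\lambda$, then $\rho_n(s)=B(n,\lambda)$. The supremum is approached by finitely supported populations in which everyone has the same cost.*

*Proof.* Theorem 3.2 gives the upper bound. If $n=2$ or $\lambda=1$, then $B=1$, and the empty docket gives the lower bound. Assume now that $n\ge3$ and $\lambda>1$.

Starting from $M=I$ and $N=I/\lambda$, append $\xi=e_1$. The profile becomes $(1,\lambda,\dots,\lambda)$. Call its first entry the *lever*, its last entry the *target*, and the other $n-2$ entries the *reserves*. We will use the lever to convert decreases in the reserves into increases in the target.

Fix $1<r_-<r_+<\lambda$. Apply to one reserve and the lever the reciprocal move

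$$
(1/\lambda,\ 1)\longmapsto(1/r_+,\ 1/w).
$$

At $w=1$, condition (9) reads $(\lambda-r_+)/(\lambda r_+)\le(\lambda-r_+)/\lambda$, which holds strictly. The move is therefore available for every $w<1$ sufficiently close to $1$. Fix such a $w$. The lever is now $w$, every reserve is at least $r_+$, and the target is $\lambda$.

Suppose that the lever is $w$, some reserve is $r\in[r_-,\lambda]$, and the target is $q\in[\lambda,\lambda B]$. Put

$$
a=\frac{1-w}{w^2(1-1/r)},\qquad a'=\frac{w(1-w)}{q-1}.
$$

For small $h>0$, perform the following cycle. All $O(h^2)$ terms are uniform over these ranges of $r$ and $q$.

1. Make the reciprocal move $(1/r,\,1/w)\mapsto(e^{ah}/r,\,e^h/w)$. The right side of (9) exceeds the left side by
$$
h\big[a(1-1/r)-(1/w-1)\big]+O(h^2)=h\,\frac{(1-w)^2}{w^2}+O(h^2).
$$
2. Make the direct move $(we^{-h},\,q)\mapsto(w,\,qe^{a'h})$. The right side of (9) exceeds the left side by
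$$
h\big[(1-w)-a'(q-1)\big]+O(h^2)=h(1-w)^2+O(h^2).
$$

For small $h$, both differences are positive and $re^{-ah}>1$. The ordering conditions of Lemma 4.2 then hold, so both moves are available.

The cycle returns the lever to $w$. It lowers $g_0$ of the reserve by $h(1-w)/w^2+O(h^2)$, and it raises $g_1$ of the target by $hw(1-w)+O(h^2)$. Fix $h$ so small that the decrease is bounded below by a positive constant and the increase is at least $w^4$ times the decrease.

Repeat the cycle until the target is at least $\lambda B$ or every reserve lies in $(1,r_-)$. One of these happens after finitely many cycles. In the first case we are done. In the second, the final target $q$ satisfies

$$
g_1(q)-g_1(\lambda)\ge w^4(n-2)\big(g_0(r_+)-g_0(r_-)\big).
$$

Take $r_+$ close to $\lambda$, $r_-$ close to $1$, and then $w$ close to $1$. The right side approaches $(n-2)g_0(\lambda)=g_1(\lambda B)-g_1(\lambda)$. Lemma 4.1 now gives $\rho_n(s)\ge B$. ∎

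## 5 Non-Proportional Subsidies

This section treats the remaining schedules. In the proof of Theorem 4.3, each reserve can be spent only once. When two costs are reimbursed at different rates, cases with the less subsidized cost can refill a reserve any number of times.

**Theorem 5.1.** *If $s$ is not proportional, then $\rho_n(s)=\infty$ for every $n\ge2$. Finitely supported populations with two cost levels suffice.*

*Proof.* Choose costs $c$ and $c'$ with factors $\lambda>\lambda'$, and let $\mu=\lambda/\lambda'>1$. Define profiles using $\lambda$, so that Lemma 4.2 applies with cost $c$.

Appending $(c'\xi/2,c')$ replaces $(M,N)$ by $(S_\xi(M),S_{\xi/\sqrt\mu}(N))$. In diagonal coordinates, take $\xi=\sqrt H\,e_i$ with $H\ge\max\{r_i,\mu\}$. The $i$th diagonal entries become $H$ and $H/\mu$. We can therefore set any one entry of the profile to $\mu$ without changing the others. Call this a *refill*.

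Starting from $M=I$ and $N=I/\lambda$, append $\xi=e_1$ and $\xi=e_2$ at cost $c$. The first two entries of the profile become $1$, and we use only these two.

Suppose the first entry is $w\le1$. Refill the second, and then make the reciprocal move

$$
\Big(\frac1\mu,\ \frac1w\Big)\longmapsto\Big(\frac1{\sqrt\mu},\ \frac1w+\Big(1-\frac1{\sqrt\mu}\Big)^2\Big).
$$

The left side of (9) equals $1-1/\sqrt\mu$, and the right side is at least this large. Each repetition increases $1/w$ by a fixed positive amount. For any integer $k\ge1$, we can thus reach $w\le2^{-k-1}$ with second entry $q=\sqrt\mu$.

Whenever $w\le1/4$ and $q\ge1$, the direct move $(w,q)\mapsto(2w,\,q+1/4)$ is available. Indeed, the left side of (9) is at most $1/2$ and the right side is at least $1/2$. After $k$ such moves the second entry exceeds $k/4$. Lemma 4.1 gives $\rho_n(s)\ge k/(4\lambda)$ for every $k$. ∎

## 6 Limits of the Accuracy Guarantee

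Theorem 3.2 assumes that trials are noisy and that cases are i.i.d. This section shows that dropping either assumption makes the harm unbounded. Throughout, $s$ is proportional with factor $\lambda>1$, all individuals have the same cost, and only two features are used.

**Theorem 6.1.** *The ratio $R_\sigma(s,P)/R_\sigma(0,P)$ is unbounded over populations $P$ and small noise levels $\sigma$.*

*Proof.* Rescale so that the cost is $2$. An individual goes to court when $err\ge1$ without the subsidy, and when $err\ge\kappa:=\lambda^{-1/2}$ with it. Fix $a\in(\kappa,1)$ and let

$$
x_1=ae_1,\qquad x_2=e_1+\tfrac\kappa2e_2,\qquad x_3=\tfrac4\kappa e_1,\qquad z=\tfrac\kappa2e_2 .
$$

Give $x_j$ probability $p^j$ and give the rest to $z$, which is never tried. With probability $1-O(p)$, the first arrivals of $x_1,x_2,x_3$ occur in that order. Assume that they do.

With the subsidy, $x_1$ is tried, after which $v(A,e_1)\le\sigma^2/a^2$. For small $\sigma$, every later case settles. The squared error on $z$ stays at $\kappa^2/4$.

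Without the subsidy, $x_1$ is never tried and $x_2$ is tried. The case $x_3$ is then tried as well, because its variance is at least its squared distance from the line through $x_2$, which is $4/(1+\kappa^2/4)>1$. A tried case has variance at most $\sigma^2$. Since $z=x_2-\frac\kappa4x_3$, the triangle inequality bounds the final squared error on $z$ by $2\sigma^2$.

Thus $R_\sigma(s,P)\ge\kappa^2/4-O(p)$ and $R_\sigma(0,P)\le2\sigma^2+O(p)$. Let $p$ and $\sigma$ tend to zero. ∎

**Theorem 6.2.** *For every $L$ there is a bound $b$ with the following property. For all sufficiently large $\sigma$, there is a deterministic sequence of cases of norm at most $b$ on which the subsidy multiplies the long-run regret by at least $L$.*

*Proof.* Fix $\mu\in(1,\lambda)$. The proof of Theorem 5.1 uses the second cost only to raise an entry $r\in[1,\mu)$ of the profile to $\mu$. We obtain this refill by adding the same matrix $xx^\top$ to both precision matrices. Doing so adds $xx^\top$ to $M$ and $xx^\top/\lambda$ to $N$. In diagonal coordinates, $x=\sqrt a\,e_i$ changes $r$ to $(r+a)/(1+a/\lambda)$, which equals $\mu$ for some $a>0$.

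Now present the cases in blocks. For a refill, present $\lfloor\sigma^2/H\rfloor$ copies of $\sqrt H\,x$. Here $H$ is a constant so large that (2) holds strictly for this case in both systems even after the intended update. For large $\sigma$, every copy is then tried in both systems. For a saturation step, repeat the corresponding case until neither system tries it.

Each of the finitely many blocks performs its update up to $O(\sigma^{-2})$. After the last block, repeat forever a case $z$ chosen as in Lemma 4.1. As $\sigma\to\infty$, the ratio of long-run regrets tends to a number greater than $k/(4\lambda)$, where $k$ is the integer in the proof of Theorem 5.1. Choose $k\ge4\lambda L$. ∎

## 7 Conclusion

Making courts cheaper changes which precedents are set, and this can leave the law less accurate. For linear rules learned in small steps from i.i.d. cases, a proportional subsidy has backfire ratio exactly $B(n,\lambda)$, and every other fixed partial subsidy has an infinite ratio. The harm requires the subsidy to be in force while the law is still forming. A subsidy introduced after unsubsidized litigation has stopped only adds data.

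Our lower bounds use populations whose case types have widely separated frequencies, so they do not show that the effect is typical. Theorem 5.1 also uses costs that are correlated with the features. It remains open whether a flat payment has a bounded backfire ratio when costs and features are independent.

## References

D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*, 66(4), 2018.

S. Baker and C. Mezzetti. A theory of rational jurisprudence. *Journal of Political Economy*, 120(3), 2012.

N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *ICML*, 2009.

Y. Chen, H. Luo, T. Ma, and C. Zhang. Active online learning with hidden shifting domains. In *AISTATS*, 2021.

M. Dutz, H. Shao, A. Blum, and A. Cohen. A machine learning theory perspective on strategic litigation. arXiv:2506.03411, 2025.

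G. K. Hadfield. Bias in the evolution of legal rules. *Georgetown Law Journal*, 80, 1992.

J. D. Hartline, D. W. Linna Jr., L. Shan, and A. Tang. Algorithmic learning foundations for common law. In *ACM Symposium on Computer Science and Law*, 2022.

A. Liang and X. Mu. Overabundant information and learning traps. arXiv:1805.08134, 2018.

Y. Makarychev, N. S. Manoj, and M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. In *COLT*, 2022. arXiv:2206.07250.

G. L. Priest and B. Klein. The selection of disputes for litigation. *Journal of Legal Studies*, 13(1), 1984.

Y. Song. Social learning with endogenous network formation. arXiv:1504.05222, 2015.
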